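# Limits of Non-Oblivious Local Search for Facility Location and k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar and Guha improved local search for metric facility location by rescaling its objective. We ask how far this idea can go when each client's service cost may be replaced by an *arbitrary* function of its distances to the open facilities, called a potential. Our results concern the worst local optimum, compared with integral solutions, when a move opens a bounded number of facilities.

The best guarantee of the form $F+C\le\lambda F^*+(1+\epsilon)C^*$, over all potentials, has $\lambda=\sqrt{2/\epsilon}+O(1)$ as $\epsilon\to0$. Scaling gives $1+2/\epsilon$, while greedy augmentation gives $1+\ln(2/\epsilon)$. For separate linear bounds on the two costs, the Charikar–Guha tradeoff $(1+2/\epsilon,1+\epsilon)$ is optimal over all potentials if a move closes a bounded number of facilities. If a move may close any number, as theirs does, the optimal facility factor is $1/\epsilon+(3+o(1))(4\epsilon)^{-2/3}$. Finally, every potential has locality gap above $1.47$ for facility location, and every monotone potential has gap at least $7/4$ for k-median with specified candidate facilities. Both numbers exceed the approximation thresholds, which are $1.463\ldots$ and $1+2/e$.

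## 1 Introduction

This paper proves lower bounds for local search that hold for a whole class of objectives at once. We write $F$ and $C$ for the facility and service costs of a local optimum, and $F^*$ and $C^*$ for those of a comparison solution.

Charikar and Guha [4] analyzed a local search whose move opens one facility and closes any number of others. With opening costs scaled by $\epsilon$, its local optima satisfy
$$F\le F^*+(2/\epsilon)\,C^*,\qquad C\le \epsilon F^*+C^*. \tag{1}$$
This gives an approximation ratio of $1+\sqrt2$ and a tradeoff of $(1+2/\epsilon,1+\epsilon)$ between the two costs. They showed that no tradeoff against fractional solutions can beat $(1+1/\epsilon,1+\epsilon)$. With a primal-dual algorithm followed by greedy augmentation, they obtained total cost $(1+\ln(2/\epsilon))F^*+(1+\epsilon)C^*$ for $\epsilon\le2$. Arya et al. [2] later proved (1) for moves that open and close at most one facility each.

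Scaling is the simplest case of *non-oblivious* local search [1, 12], in which the search is guided by something other than the true cost. Filmus and Ward [6] showed that a suitable potential makes local search an optimal approximation algorithm for maximum coverage. Cohen-Addad, Gupta, Hu, Oh and Saulpic [5] brought the method to k-median. They obtained a ratio of $2.836+\epsilon$ with a potential based on the two nearest facilities, and proved a lower bound of 2 for that two-parameter family. They proposed richer potentials and left the limits of the general approach open. For set cover, Gupta, Lee and Li [9] proved lower bounds over a family of potentials.

The approximation thresholds of both problems are now known. OpenAI [14] obtained $1+2/e+\epsilon$ for k-median, matching the hardness result of [11]. Building on that work, Hajiaghayi, Mahdian and Mirrokni [10] attained the Guha–Khuller bound [8] of $1.463\ldots$ for facility location. These algorithms round fractional solutions. Since the hard instances come from coverage, one might hope that the right potential would make local search optimal here too.

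### 1.1 Our Results

We show that it does not, within the following class. The search minimizes the facility cost plus a demand-weighted sum over clients of a function $\Phi$ of the client's distances to the open facilities. For facility location, $\Phi$ need not be monotone, continuous, homogeneous or computable.

We first consider bounds $F+C\le\lambda F^*+(1+\epsilon)C^*$. If a move opens a bounded number of facilities, every potential needs $\lambda^2+\lambda+1\ge2/\epsilon$. For $\epsilon\le1/50$, a potential based on the three nearest facilities achieves $\lambda=\sqrt{2/\epsilon}+3$ with single additions, deletions and swaps. This determines the best $\lambda$ to within an additive 4. A change of objective therefore gains a square root over scaling and no more. It remains exponentially weaker than greedy augmentation [4] and LP rounding [3].

We next consider tradeoffs given by a pair of linear inequalities, as in (1). If a move closes a bounded number of facilities, no potential improves the factor $1+2/\epsilon$ at all. With the unrestricted deletions of [4], the best factor is
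$$\frac1\epsilon+\frac{3+o(1)}{(4\epsilon)^{2/3}}\qquad(\epsilon\to0).$$
We prove both bounds, including the constant in the second term. Neither unrestricted deletions nor a new potential helps alone, but together they halve the leading term.

Finally, every potential has locality gap above $1.47$ for facility location when openings are bounded. The gap is above $1.49$ when deletions are bounded too, which is worse than the ratio $1.488$ of Li [13]. For k-median with bounded swaps, the gap is at least $7/4$ for every potential that is nondecreasing in each distance. This is smaller than the bound of 2 in [5], but it covers potentials that use any number of nearest facilities. We do not claim that these three constants are tight.

All our statements are about local optima, and we make no claims about running time. The lower bounds do not cover potentials that use precomputed information about the instance, or searches that open several copies of one facility.

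### 1.2 Problem Definition

An instance consists of facilities and clients in a finite metric space, with the facilities at distinct points. Facility $i$ has cost $f_i\ge0$, and client $j$ has demand $w_j>0$. A solution is a nonempty set $S$ of facilities.

The *profile* $D_j(S)$ is the multiset of distances from $j$ to the members of $S$. Its entries are $d_1\le d_2\le\cdots$, and missing entries are read as $\infty$. The costs of $S$ are $F(S)=\sum_{i\in S}f_i$ and $C(S)=\sum_jw_j\min D_j(S)$. We write $+$ for multiset union, $[x]_t$ for $t$ copies of $x$, and $[x]$ for one copy. A multiset is *positive* if it is nonempty and all its entries are positive.

A *potential* is any real function $\Phi$ on profiles. The search minimizes
$$\Pi(S)=F(S)+\sum_jw_j\,\Phi(D_j(S)).$$
Cost scaling is the case $\Phi=d_1/\epsilon$.

A *$(p,q)$-move* opens at most $p$ facilities and closes at most $q$, where $1\le p,q\le\infty$. The moves of [4] are $(1,\infty)$-moves. A solution is a *local optimum* if no move decreases $\Pi$. It is *strict* if every move that changes it increases $\Pi$.

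A guarantee is an inequality that holds for every instance, every local optimum $S$ with costs $F,C$, and every solution $O$ with costs $F^*,C^*$. We study three kinds.

* The potential has *bifactor* $(\lambda,\rho)$, where $\lambda,\rho\ge1$, if $F+C\le\lambda F^*+\rho C^*$.
* Its *locality gap* is the least $\rho$ for which it has bifactor $(\rho,\rho)$.
* It has *tradeoff* $(\lambda,1+\epsilon)$ if there are nonnegative constants with
$$F\le KF^*+aC^*,\qquad C\le bF^*+b'C^*,\qquad K+a\le\lambda,\qquad b+b'\le1+\epsilon. \tag{2}$$

In the last definition, $\lambda$ and $1+\epsilon$ are the two approximation factors after the opening costs are rescaled so that $F^*=C^*$. This is how [4] obtains its tradeoff from (1).

In the *k-median problem* there are no opening costs, and a solution consists of exactly $k$ of the candidate facilities. A *$p$-swap* exchanges at most $p$ of them. The locality gap is the worst ratio of the service cost of a local optimum to the optimal service cost, over all instances and all $k$.

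## 2 Constructing Local Optima

In this section we build bad local optima for an unknown potential. Each guarantee above implies a finite locality gap, and this alone forces some structure on $\Phi$.

**Lemma 2.1** *If $\Phi$ has finite locality gap, then $\Phi([0]+E)=\Phi([0])<\Phi(E)$ for every positive $E$.*

**Proof:** Take a star with edge lengths $E$, a facility at every vertex, and a unit client at the center. A minimizer of $\Pi$ is a local optimum. Hence every minimizer has cost zero whenever some solution does.

First let the center be free and let each leaf cost $\zeta>0$. The center alone is the only solution of cost zero, so it minimizes $\Pi$. Letting $\zeta\to0$ gives $\Phi([0])\le\Phi([0]+E)$.

Next make every facility free and put a client of demand $\zeta$ at each leaf. Now only the full set has cost zero. Letting $\zeta\to0$ gives the reverse inequality.

Finally remove the leaf clients. Every minimizer contains the center and has value $\Phi([0])$. The set of leaves is not a minimizer, so $\Phi(E)>\Phi([0])$. □

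After subtracting a constant, we may assume that $\Phi$ is *normalized*: it is zero on profiles containing 0 and positive on all others.

An *anchor* is a free facility together with a client of very large demand at the same point. While the facility is open, this client contributes nothing to $\Pi$ or to $C$. We choose its demand last, so large that any solution missing an anchor has larger $\Pi$ than every solution containing all anchors. Both $S$ and $O$ will always contain all anchors.

Fix a finite $p$. A vector is *attainable* if it is a limit of vectors $(F,C,F^*,C^*)$ in which $S$ is a strict local optimum for $(p,\infty)$-moves. Every attainable vector satisfies every guarantee of $\Phi$ for $(p,q)$-moves, whatever $q$ is. The vector is *uniformly attainable* if, in each instance used, all facilities other than anchors have the same positive cost. This refinement is needed only for k-median.

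**Lemma 2.2** *Let $\Phi$ be normalized, let $E$ be positive with minimum $d$, and let $0\le x\le d$. Put $g=\Phi(E)-\Phi([x]+E)$. The following vectors are uniformly attainable:*

*(a) $(0,\ d,\ \max(g,0),\ x)$;*

*(b) $(g,\ x,\ 0,\ d)$, provided $g>0$.*

**Proof:** Take a star metric with a unit client at the center, anchors at the distances $E$, and one more facility at distance $x$ with cost $f>0$. If $f>g$, the anchors alone form the unique minimizer of $\Pi$. If $f<g$, the full set does. In each case let $O$ be the other of these two solutions. □

The main difficulty is that a move changes the profile of every client, including distant ones. A potential can reward these changes, and the rewards add up over many clients. We prevent this by using anchors to give each client a distant part of the profile that is already almost the best possible. For a multiset $A$ and $R>0$, define
$$V_R(A)=\inf\{\Phi(A+E):\ E\text{ nonempty},\ \min E\ge R\}.$$

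The next instance uses rows and columns, as do the bi-clique examples of [5].

**Lemma 2.3** *Let $\Phi$ be normalized, $0<s\le o$, $R=2s+o$ and $t\ge1$. Put $P=V_R([s]_t)$. Suppose that $\alpha>0$ and $\beta\ge0$ satisfy*
$$V_R([s]_{t-i})\ge P+i\alpha\quad(1\le i\le t),\qquad V_R([s]_t+[o])\ge P-\beta.$$
*Then $(t\alpha,s,\beta,o)$ is attainable. It is uniformly attainable if, in addition, $o=s$ and adding an entry to a profile never increases $\Phi$.*

**Proof:** Choose rationals $0<\alpha'<\alpha$ and $\beta'>\beta$. Let $n$ be large enough that $p(\alpha+P)/n<\alpha-\alpha'$. For the first claim take $m=1$. For the second, choose $n$ so that $m=n\alpha'/\beta'$ is an integer. Given $\zeta>0$, choose a nonempty $E$ with $\min E\ge R$ and $\Phi([s]_t+E)\le P+\zeta$.

The clients are the tuples $(r,c_1,\dots,c_t)$ with $1\le r\le n$ and $1\le c_\ell\le m$. They have equal demands summing to 1. The metric is the shortest path metric of the following graph.

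* *Row* facility $r$ costs $\beta'/n$. It has an edge of length $o$ to each client with first coordinate $r$.
* *Column* facility $(\ell,c)$ costs $\alpha'/m$. It has an edge of length $s$ to each client with $c_\ell=c$.
* For each entry $y$ of $E$, an anchor has an edge of length $y$ to each of these clients.

All edges at a facility have the same length. Hence an adjacent client is at exactly that distance, and a nonadjacent client is at least $2s$ farther. Nonadjacent columns exist only when $m>1$, in which case $o=s$. So every nonadjacent facility is at distance at least $R$.

Let $S$ consist of the anchors and columns, and let $O$ consist of the anchors and rows. The cost vector is $(t\alpha',s,\beta',o)$. Each client has potential at most $P+\zeta$ in $S$. When $m>1$, this uses the assumption that extra entries do not increase $\Phi$.

Consider a move that opens $a\le p$ rows and closes $b$ columns, and a client that loses $i$ adjacent columns. If its row stays closed, its new potential is at least $P+i\alpha$. If its row opens, its new potential is at least $P-\beta-iP$. This holds by hypothesis when $i=0$, and because $\Phi\ge0$ when $i\ge1$.

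Within each row, the average of $i$ is $b/m$. Including the opening costs, the change in $\Pi$ is therefore at least
$$\frac an(\beta'-\beta)+\frac bm\Big(\alpha-\alpha'-\frac pn(\alpha+P)\Big)-\zeta.$$
For small $\zeta$ this is positive whenever $(a,b)\ne(0,0)$. Let $\alpha'\to\alpha$ and $\beta'\to\beta$. □

When deletions are bounded, the tight example of Arya et al. [2] is also available. Normalization makes it work for every potential.

**Lemma 2.4** *Let $\Phi$ be normalized, let $q$ be finite and let $x>0$. Then $(V_{2x}(\emptyset),0,0,x)$ is a limit of cost vectors in which $S$ is a local optimum for $(\infty,q)$-moves.*

**Proof:** Put $f=V_{2x}(\emptyset)$ and take a star with $n>q$ edges of length $x$. Each leaf has a client of demand $1/n$ and a facility of cost $f/n$. The center has a facility of cost $qf/n$. Let $S$ be the set of leaves, so that every client has potential zero.

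A move that opens the center does not reduce the facility cost. In any other move, each closed leaf saves $f/n$, and the contribution of its client rises by at least $f/n$. Thus $S$ is a local optimum. Let $O$ be the center alone and let $n\to\infty$. □

## 3 The Best Bifactor

We now show that the best facility factor for service factor $1+\epsilon$ is $\sqrt{2/\epsilon}+O(1)$.

### 3.1 Lower bound

The potential must place a substantial value on a client's first nearby facility. To escape the instance of Lemma 2.3, it must then place some value on a second one. But the search will pay that amount for a second facility even when it is useless.

**Theorem 3.1** *Let $p$ be finite. If a potential has bifactor $(\lambda,1+\epsilon)$ for $(p,q)$-moves, then $\epsilon(\lambda^2+\lambda+1)\ge2$.*

**Proof:** Assume $\epsilon<2$, and put $\alpha=(2-\epsilon)/\lambda$. Let $E$ be nonempty with $\min E\ge3$. Lemma 2.2(a) with $x=1$ gives $3\le\lambda\max(g,0)+1+\epsilon$, so
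$$\Phi(E)\ge\Phi([1]+E)+\alpha.$$
Lemma 2.2(b), applied to $[1]+E$ with $x=1$, gives
$$\Phi([1]+E)-\Phi([1]_2+E)\le\epsilon.$$
Taking infima shows that Lemma 2.3 applies with $s=o=t=1$ and $\beta=\epsilon$. Hence $\alpha+1\le\lambda\epsilon+1+\epsilon$, which rearranges to the claim. □

In particular, $\lambda\ge\sqrt{2/\epsilon}-1$.

### 3.2 A matching potential

We use the three-facility form proposed for k-median in [5], with new coefficients. The test swaps are those of [2].

**Theorem 3.2** *For every $\lambda\ge13$, some potential has bifactor $(\lambda,\ 1+2/(\lambda-3)^2)$ for $(1,1)$-moves.*

**Proof:** Put $K=\lambda-1\ge12$ and $t_r=\min(d_r,3d_1)$. Define
$$\Phi=\gamma_1d_1+\gamma_2t_2+\gamma_3t_3,\qquad \gamma_2=\frac1{(K-2)^2},\quad\gamma_3=\frac{2\gamma_2}K,\quad\gamma_1=\frac{1+6\gamma_3}K.$$
Opening a facility never increases $\Phi$. Let $\gamma=\gamma_1+3\gamma_2+3\gamma_3$. Since $\gamma/\gamma_2=K-1+10/K+12/K^2$, we have
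$$\gamma\le K\gamma_2,\qquad3\gamma_3\le\gamma_2,\qquad3\gamma+2\gamma_2\le1. \tag{3}$$

Map each facility of $O\setminus S$ to its nearest facility in $S$. For each $i\in S\setminus O$, consider the move that closes $i$ and opens the nearest facility mapped to $i$, if there is one. These moves open distinct facilities. Also consider, with weight $K$, each move that just opens one facility of $O\setminus S$.

Fix a client. Let $i_1,i_2,i_3$ be its nearest facilities in $S$, and let $s=d_1$. Let $i^*$ be its nearest facility in $O$, at distance $o$. Let $L$ be the total change of its potential over the closing moves. Let $G$ be the decrease when $i^*$ is opened, with $G=0$ if $i^*\in S$. Local optimality gives
$$F\le(K+1)F^*+\sum_jw_j(L_j-KG_j).$$
It therefore suffices to prove $s+L-KG\le(1+2\gamma_2)o$ for each client.

After the move that closes $i_1$, there is an open facility within
$$s'=\min\big(d_2,\ s+o+\max(s,o)\big)$$
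of the client. Indeed, $i_2$ remains open, and so does $i^*$ if it is in $S$. If $i^*$ is mapped to $i_1$, the opened facility is within $2s+o$. If $i^*$ is mapped elsewhere, its image is within $2o+s$.

Write $u=t_2-s$, $u'=t_3-t_2$ and $u''=3s-t_3$. These are nonnegative and sum to $2s$. The moves closing $i_1$, $i_2$ and $i_3$ increase the potential by at most
$$\gamma(s'-s)+\gamma_2u'+\gamma_3u'',\qquad\gamma_2u'+\gamma_3u'',\qquad\gamma_3u'',$$
respectively. For the first bound, the new $t_2$ is at most $t_3+3(s'-s)$ and the new $t_3$ is at most $3s'$. No other move increases the potential. Put $h=(o-s)^+$, where $z^+=\max(z,0)$.

*Case $i^*\notin S$.* We have $s'\le t_2+2h$, so
$$L\le\gamma(u+2h)+2\gamma_2u'+6\gamma_3s.$$
After $i^*$ is opened, the new $t_2$ is at most $s+h$ and the new $t_3$ is at most $t_2+h$. Thus
$$G\ge\gamma_1(s-o)^++\gamma_2(u-h)^++\gamma_3(u'-h)^+.$$
Using (3), we obtain
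$$s+L-KG\le(1+6\gamma_3)\min(s,o)+(3\gamma+2\gamma_2)h\le(1+2\gamma_2)o.$$

*Case $i^*\in S$.* Here $o=s+h$, and $i^*$ is never closed. If $i^*\in\{i_1,i_2\}$, at most one of these two is closed, and $s'\le o$ if that one is $i_1$. Hence
$$L\le\gamma h+\gamma_2u'+2\gamma_3u''\le h+2\gamma_2s.$$
Otherwise $d_3\le o$, so $s'-s\le h$ and $u'\le h$. Then $L\le(\gamma+2\gamma_2)h+6\gamma_3s\le h+2\gamma_2s$. In both situations $s+L\le(1+2\gamma_2)o$. □

## 4 The Best Tradeoff

In this section we determine the best tradeoff, first for bounded deletions and then for unrestricted ones.

### 4.1 Lower bounds

Suppose that (2) holds. Instances with one facility and one client show that $K\ge1$ and $b'\ge1$. Hence $b\le\epsilon$.

Let $E$ be positive with minimum $d>(1+\epsilon)x$, where $x\ge0$. Lemma 2.2(a) gives $d\le b(g^+-x)+(1+\epsilon)x$. This forces $g>x$, and so $d\le\epsilon g+x$. That is,
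$$\Phi(E)-\Phi([x]+E)\ge(d-x)/\epsilon. \tag{4}$$
Taking $x=0$ here and in Lemma 2.2(b) gives
$$\min E/\epsilon\ \le\ \Phi(E)\ \le\ a\min E. \tag{5}$$
The solutions in Lemma 2.2 are global minimizers of $\Pi$, so (4) and (5) hold for all $p$ and $q$.

**Theorem 4.1** *Let $q$ be finite and $\epsilon>0$. The least $\lambda$ for which some potential has tradeoff $(\lambda,1+\epsilon)$ for $(p,q)$-moves is $1+2/\epsilon$.*

**Proof:** Lemma 2.4 with $x=1$, together with (5), gives $a\ge V_2(\emptyset)\ge2/\epsilon$. Since $K\ge1$, we get $\lambda\ge1+2/\epsilon$. Conversely, $\Phi=d_1/\epsilon$ satisfies (1) for $(1,1)$-moves [2]. □

**Remark:** For plain scaling, the same bound holds with finite $p$ and $q=\infty$. If $\Phi=\sigma d_1$, then $\sigma\ge1/\epsilon$ by (5). Lemma 2.3 with $s=o=t=1$, $\alpha=2\sigma$ and $\beta=0$ gives $a\ge2/\epsilon$.

For general potentials and unrestricted deletions we use a sequence of instances. Each one forces the potential to reward a second facility in a different range of distances. The sum of these rewards is limited by (5).

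**Theorem 4.2** *Let $p$ be finite and $0<\epsilon<2$. If a potential has tradeoff $(\lambda,1+\epsilon)$ for $(p,\infty)$-moves, then for every integer $n\ge1$,*
$$\lambda\ge1/\epsilon+2\sqrt{n/\epsilon}-n^2.$$
*In particular, $\lambda\ge1/\epsilon+(3-o(1))(4\epsilon)^{-2/3}$ as $\epsilon\to0$.*

**Proof:** For $R\ge1$ put $v(R)=V_R([1])$. This function is nondecreasing, and by (5) its values lie between $1/\epsilon$ and $a$.

Let $o\ge1$ and $R=o+2$. By (4), $V_R(\emptyset)\ge v(R)+(o+1)/\epsilon$. By definition, $V_R([1]+[o])\ge v(o)$. Lemma 2.3 with $s=t=1$ now gives
$$(o+1)/\epsilon\le K\big(v(o+2)-v(o)\big)+ao.$$
Sum this over $o=1,3,\dots,2n-1$, and put $y=a-1/\epsilon\ge0$. The differences telescope, so $n(n+1)/\epsilon\le Ky+an^2$. Equivalently,
$$n/\epsilon\le y(K+n^2).$$
By the inequality of arithmetic and geometric means, $K+y\ge2\sqrt{n/\epsilon}-n^2$. This proves the first claim. For the second, take $n=\lceil(4\epsilon)^{-1/3}\rceil$. □

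### 4.2 A matching potential

Equality in the proof above suggests that the reward per unit of distance should fall linearly. We use a potential that is quadratic in $d_2/d_1$, with a shallow tail for clients whose second facility is very far away. The test moves are those of [4], split at random so that a client seldom loses its two nearest facilities together.

**Theorem 4.3** *As $\epsilon\to0$, there are potentials with tradeoff $\big(1/\epsilon+(3+o(1))(4\epsilon)^{-2/3},\ 1+\epsilon\big)$ for $(1,\infty)$-moves.*

**Proof:** Fix $\theta\in(0,1)$, and let $\eta>0$ be sufficiently small in terms of $\theta$. Set
$$Z=\frac4{\theta\eta},\quad H=1+\frac4{\theta^2},\quad K=\frac{1+\theta}{4\eta^2},\quad N=\Big\lceil\frac6{\theta\eta}\Big\rceil,\quad\eta'=(1+10\theta)\eta.$$
Let $\psi$ be the continuous function with $\psi(0)=0$ and
$$\psi'(z)=2\eta^2\max(1-\eta z,\theta^2)\ \text{ for }z<Z,\qquad\psi'(z)=0\ \text{ for }z>Z.$$
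It is concave and nondecreasing, and $\bar\psi=\psi(\infty)\le(1+8\theta)\eta$.

Put $\Psi(d_1,d_2)=d_1\psi(d_2/d_1)$, with $\Psi=0$ if $d_1=0$. By concavity, $\Psi$ is nondecreasing in both arguments. Also $\Psi\le\min(\bar\psi d_1,2\eta^2d_2)$. We will show that the local optima of $\Phi=d_1+\Psi$ satisfy
$$C\le F^*+C^*,\qquad F\le(K+N)F^*+(1+\eta')C^*. \tag{6}$$

We keep the notation $i_1,i_2,i^*,s,o,G$ of Theorem 3.2. Opening a facility never increases $\Psi$, so $G\ge(s-o)^+$. Summing over the moves that open one facility of $O\setminus S$ gives the first inequality.

For the second, map each facility of $S\setminus O$ to its nearest facility in $O\setminus S$, and give it one of $N$ colors independently and uniformly. For each $i\in O\setminus S$ and each color, consider the move that opens $i$ and closes the facilities of that color mapped to $i$. If $O\setminus S$ is empty, close the facilities of $S\setminus O$ one at a time instead.

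Let $L$ be the expected total change of a client's potential over these moves. Adding the single openings with weight $K$ gives
$$F\le(K+N)F^*+\sum_jw_j(L_j-KG_j).$$
It remains to prove $L-KG\le(1+\eta')o$ for each client.

A move that closes neither $i_1$ nor $i_2$ does not increase the potential. A move that closes $i_2$ but not $i_1$ increases it by at most $\bar\psi s$. If $i^*\in S$, then $i^*$ stays open, so
$$L\le(1+\bar\psi)o-s+\bar\psi s\le(1+\eta')o.$$
Suppose now that $i^*\notin S$. The move closing $i_1$, if there is one, opens a new facility within $2s+o$ of the client. If $s=0$, this again gives $L\le(1+\bar\psi)o$. By homogeneity we may therefore take $s=1$.

Put $z=\max(o,1)$ and $\Delta=(\psi(d_2)-\psi(z))^+$. Then $G\ge z-o+\Delta$. Since $K\ge1+\eta'$, it suffices to show $L\le(1+\eta')z+K\Delta$.

Let $s'=\min(d_2,z+2)$ and $\Psi'=\Psi(s',\max(d_2,z+2))$. With probability at most $1/N$, the move closing $i_1$ also closes $i_2$. The new potential is then at most $(1+\bar\psi)(z+2)\le6z$. Otherwise it is at most $s'+\Psi'$. Hence $L\le s'-1+\Psi'+\bar\psi+\theta\eta z$, and we need
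$$s'-z-1+\bar\psi+\Psi'\ \le\ (1+9\theta)\eta z+K\Delta. \tag{7}$$

*Case $d_2\le z$.* The left side is at most $\Psi'\le\bar\psi z$, so (7) holds.

*Case $z<d_2\le Hz$.* Here $\Psi'\le2\eta^2Hz\le\theta\eta z$. Put $\tau=s'-z\in(0,2]$. The bound $\psi'(x)\ge2\eta^2(1-\eta x)$ holds on both sides of $Z$. Integrating it from $z$ to $z+\tau$ gives
$$K\Delta\ge\tfrac\tau2(1+\theta)(1-\eta-\eta z).$$
For small $\eta$ it follows that
$$(1+\theta)\eta z+K\Delta\ \ge\ \tfrac\tau2(1+\theta)(1-\eta)\ \ge\ \tfrac\tau2(1+\bar\psi)\ \ge\ \tau-1+\bar\psi.$$
Adding the bound on $\Psi'$ gives (7).

*Case $d_2>Hz$.* The left side of (7) is at most $1+\bar\psi(z+3)\le2+(1+8\theta)\eta z$. So it suffices to show $\theta\eta z+K\Delta\ge2$. If $z\ge Z/2$, the first term is enough. Otherwise, for small $\eta$, the interval from $z$ to $z+H-1$ lies below both $d_2$ and $Z$. On this interval $K\psi'\ge\theta^2/2$, so $K\Delta\ge2$.

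This proves (6). Using the potential $\Phi/\epsilon$ is the same as multiplying the opening costs by $\epsilon$. Hence $\Phi/\epsilon$ has tradeoff $(K+N+(1+\eta')/\epsilon,\ 1+\epsilon)$. With $\eta=(\epsilon/2)^{1/3}$, the first factor is
$$1/\epsilon+(3+21\theta+o(1))(4\epsilon)^{-2/3}.$$
Since $\theta$ was arbitrary, the theorem follows. □

## 5 Lower Bounds for the Locality Gap

We now apply Lemma 2.3 for every $t$, with the distance ratio 3 of the Guha–Khuller instances [8]. This gives a recurrence for the value of a client's $t$-th nearby facility, of the kind known from coverage [6, 7].

In a metric there is a further constraint. A client with many facilities at distance $s$ is, at scale $s/3$, a client with no nearby facility. This limits the sum of the values, and the limit is what separates local search from the thresholds.

**Lemma 5.1** *Let $\Phi$ be normalized, $\lambda\ge1$ and $1\le\rho<3$. Suppose that $F+C\le\lambda F^*+\rho C^*$ holds for the vectors of Lemma 2.2, and for those of Lemma 2.3 with $o=s$. Define*
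$$\tau_1=\frac{3-\rho}\lambda,\qquad\tau_{t+1}=\frac{t\tau_t-\rho+1}\lambda,\qquad z=\inf_{s>0}\frac{V_{3s}(\emptyset)}s.$$
*Then for every $T\ge1$,*
$$\tau_1+3\sum_{t=2}^T\tau_t\le2\rho\qquad\text{and}\qquad\sum_{t=1}^T\tau_t\le\frac{2z}3. \tag{8}$$

**Proof:** Lemma 2.2(b) with $x=0$ gives $\Phi(E)\le\rho\min E$ for every positive $E$. Write $v_t=V_{3s}([s]_t)/s$. Given $\zeta>0$, choose $s$ so that $v_0\le z+\zeta$. Then $v_t\le\rho$ for $t\ge1$. For all $t\ge0$ we also have
$$v_t\ge V_s(\emptyset)/s\ge z/3\ge(v_0-\zeta)/3.$$

Let $(u_t)_{t\ge0}$ be the greatest convex sequence lying below $(v_t)$, and put $\sigma_t=u_{t-1}-u_t$. Constant sequences are convex, so $u_t\ge(v_0-\zeta)/3$. Since $(u_t)$ is convex and bounded, the $\sigma_t$ are nonincreasing and tend to zero. Moreover, $u_t=v_t$ if $t=0$ or $\sigma_t>\sigma_{t+1}$, since otherwise $u_t$ could be raised.

Lemma 2.2(a) with $x=s$ gives $v_0\ge v_1+\tau_1$. Hence $\sigma_1\ge\tau_1$. We claim that for every $t\ge1$,
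$$t\sigma_t\le\rho-1+\lambda\sigma_{t+1}.$$
If $\sigma_t>\sigma_{t+1}$, this follows from Lemma 2.3 with $\alpha=s\sigma_t$ and $\beta=s\sigma_{t+1}$. The hypotheses of that lemma hold by convexity, because $u_t=v_t$. If $\sigma_t=\sigma_{t+1}>0$, apply the previous case to the last $t'$ with $\sigma_{t'}=\sigma_t$, and use $t\le t'$ and $\sigma_{t'+1}\le\sigma_{t+1}$. If $\sigma_t=0$, the claim is trivial. By induction, $\sigma_t\ge\tau_t$ for all $t$.

Finally, substitute $v_0=u_1+\sigma_1$ and $u_T=v_0-\sum_{t\le T}\sigma_t$ into $3u_T\ge v_0-\zeta$. This gives
$$\sigma_1+3\sum_{t=2}^T\sigma_t\le2u_1+\zeta,\qquad3\sum_{t=1}^T\sigma_t\le2v_0+\zeta.$$
Use $u_1\le\rho$ and $v_0\le z+\zeta$, and let $\zeta\to0$. □

### 5.1 Facility location

**Theorem 5.1** *Let $p$ be finite. Every potential has locality gap greater than $1.47$ for $(p,q)$-moves. If $q$ is also finite, the gap is greater than $1.49$.*

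**Proof:** Suppose the gap is at most $1.47$, and take $\lambda=\rho=1.47$. Then $\tau_1>1.04$, $\tau_2>0.38$, $\tau_3>0.20$ and $\tau_4>0.10$. The first inequality in (8) would give $3.08<2.94$.

Now suppose that $q$ is finite and the gap is at most $\lambda=\rho=1.49$. Lemma 2.4 gives $z\le3\rho/2$, so $\tau_1+\tau_2+\tau_3\le1.49$ by (8). But $\tau_1>1.01$, $\tau_2>0.35$ and $\tau_3>0.14$. □

### 5.2 The k-median problem

A k-median potential is *monotone* if it does not decrease when an entry of the profile increases. The potentials of [5] are monotone. A potential may behave differently for different $k$, so we first extract a limit, and then find a price for facilities.

**Lemma 5.2** *Let $p$ be finite, and suppose that a monotone potential $\Phi$ has locality gap at most $\rho<\infty$ for k-median with $p$-swaps. Then there is a normalized facility location potential that never increases when an entry is added, and whose uniformly attainable vectors satisfy $F+C\le F^*+\rho C^*$.*

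**Proof:** *Normalization.* Fix $k\ge2$, and let $E,E'$ be positive multisets of size $k-1$. Take a star with edge lengths $E+E'$ and a facility at every vertex. Put a unit client at the center and clients of demand $\zeta$ at the leaves of $E$. Only the center together with these leaves has cost zero. Letting $\zeta\to0$ gives $\Phi([0]+E)\le\Phi([0]+E')$, and equality follows by symmetry.

A star with $k$ leaves and only the central client shows that every positive profile of size $k$ has a strictly larger value. After subtracting a constant for each $k$, the potential is normalized, and anchors work as before.

*The limit.* For a multiset $D$ and large $k$, define
$$\Phi_k(D)=\frac{\Phi(D+[k]_{k-|D|})}{\Phi([1]+[k]_{k-1})}.$$
Let $D$ be positive or empty, and put $d=\min(D+[k])$. We claim that $d/\rho\le\Phi_k(D)\le\rho d$.

To see this, take two stars, each with a client and a facility at its center. The first has demand 1 and anchors at the distances $D$. The second has demand $w=\Phi_k(D)$ and one anchor at distance 1. Add isolated anchors until there are $k-1$ anchors in all, and put different components at distance $k$. The two solutions containing all anchors have equal potential, so both are minimizers. Their costs are $d$ and $w$, which proves the claim.

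For nonempty $D$, let $\Phi_\infty(D)$ be the limit of $\Phi_k(D)$ along a fixed free ultrafilter. The claim shows that $\Phi_\infty$ is finite and normalized. By monotonicity, adding an entry never increases it. On any finite set of profiles, it is approximated arbitrarily well by $\Phi_k$ for arbitrarily large $k$.

*Combining instances.* Consider triples $(I,S,O)$ in which every facility of $I$ other than the anchors costs 1, and $S$ is a strict local optimum of $\Phi_\infty$ for $(p,\infty)$-moves. For each triple put
$$n=|O|-|S|=F^*-F,\qquad x=C-\rho C^*.$$
We claim that every finite list of triples with $\sum n\le0$ has $\sum x\le0$.

Place the instances at distance $k$ from each other. Add isolated anchors until these and the sets $S$ contain $k$ facilities in all. In any solution, a client's potential is a fixed positive multiple of $\Phi_k$ applied to its profile within its own component.

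A swap preserves the total number of facilities. Its change in potential is therefore a positive multiple of the sum, over the components, of the changes in $|S|+\sum_jw_j\Phi_k$. For a suitable large $k$, this change is positive in every component that the swap affects. If the component keeps an open facility, this follows from strictness. If it does not, this follows from $\Phi_k(\emptyset)\ge k/\rho$.

The combined solution is thus a local optimum for k-median. The sets $O$ and the isolated anchors contain at most $k$ facilities, so $\sum x\le0$.

*The price.* Lemma 2.2, with the extra facility at distance zero, supplies a triple with $n>0$ and $x>0$. It also supplies one with $n<0$. Let $\mu>0$ be the supremum of $x/n$ over triples with $n>0$.

Given triples with $n>0>n'$, combine $|n'|$ copies of the first with $n$ copies of the second. The claim gives $x/n\le x'/n'$. Hence $\mu$ is finite and $x'\le\mu n'$. Triples with $n=0$ have $x\le0$ directly. So every triple satisfies $x\le\mu n$, that is,
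$$\mu F+C\le\mu F^*+\rho C^*.$$
Scaling costs and demands together extends this to any common opening cost. The potential $\mu\Phi_\infty$ therefore has the required properties. □

**Theorem 5.2** *For every finite $p$, every monotone potential has locality gap at least $7/4$ for k-median with $p$-swaps.*

**Proof:** Suppose the gap is $\rho<3$. For the potential given by Lemma 5.2, all vectors used in Lemma 5.1 are uniformly attainable. So Lemma 5.1 applies with $\lambda=1$. Here $\tau_1=3-\rho$, $\tau_2=4-2\rho$ and $\tau_3=9-5\rho$. The first inequality in (8), with $T=3$, reads $42-22\rho\le2\rho$. Hence $\rho\ge7/4$. □
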